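# Reaching the oracle risk at the minimax rate in domain adaptation under linear structural causal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Bühlmann (2021) computed the population target risks of several domain adaptation methods in anticausal linear structural causal models with mean shifts. These risks generally exceed the oracle target risk. We show that the gap can be removed under the same assumptions whenever the oracle is identifiable, and also for an unknown graph with cycles and hidden confounders. Our main result determines how fast this can be done. With Gaussian noise, $d$ covariates and $M$ sources of size $n$, the minimax excess target risk is, up to scale parameters,
$$\frac{d}{nM}+\frac{\sqrt{dM}}{n\log^2\min(d,M)}.$$
The estimator uses no target labels and needs no lower bound on the strength of the interventions. It combines iterated ridge regressions after adding imaginary noise to the environment means. We also show that interventions of low dimension improve the rate only when that dimension is of smaller order than $\log\min(d,M)$.

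## 1 Introduction

In domain adaptation (DA), labeled data come from several source environments, and predictions are wanted in a target environment where only covariates are seen. Some link between the environments is indispensable. Structural causal models (SCMs) supply one: the environments share a mechanism and differ by interventions on it.

Chen and Bühlmann (2021) used linear SCMs to obtain exact target risks for domain invariant projection (DIP), the conditional invariance penalty (CIP) and their conditional invariant residual matching (CIRM). Their formulas raise three questions. Is the gap between these risks and the oracle risk necessary? Can one adapt when causes and effects of the label are mixed and the graph is unknown, a case they leave open? And how many samples does the best method need?

The last question is the hardest. With infinite data, the span of the source interventions is known exactly. With finite data, an intervention can be too weak to locate and still strong enough to move the target label mean.

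**Our contributions:** Theorem 1 gives a necessary and sufficient condition for attaining the oracle risk. The condition holds whenever the DIP or CIRM guarantee applies. The theorem also covers arbitrary graphs, provided the target intervention is an affine combination of the source interventions.

Theorems 2 and 3 are the main results. The first bounds the finite-sample excess risk of an explicit estimator, with unknown graph, noise covariance and intervention subspace. The second shows that this bound is optimal up to a universal constant, including its logarithm, and quantifies the gain from low-dimensional interventions.

Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. All proofs are in the appendices.

## 2 Related work

**DA theory under SCMs:** DIP goes back to Baktashmotlagh et al. (2013), and conditional invariance to Gong et al. (2016) and Heinze-Deml and Meinshausen (2021). Wu et al. (2025) prove finite-sample guarantees under label shift, with the best conditionally invariant classifier as the benchmark. Ha and Chen (2025) and Kostin et al. (2026) obtain matching upper and lower bounds when some target labels are available. We compete with the target oracle and use no target labels.

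**Predictors that use target moments:** The closest population result is generative invariance (García Meixide and Ríos Insua, 2024), whose predictor has the form of (4) below. They identify it when the mean of the label noise is not shifted and the source covariate means span $\mathbb R^d$. The invariant matching property (Du and Xiang, 2023; Goddard and Xiang, 2026) handles interventions on the label through children that are not intervened on. Our vector $\theta$ is an invariant regression in the sense of anchor regression (Rothenhäusler et al., 2021) and of the RII estimator of Chen and Bühlmann. Theorem 1 is an elementary combination of these ideas. None of these works gives the minimax rate studied here.

**Noisy linear systems and functional estimation:** Estimating the target label mean resembles synthetic control, analyzed by Agarwal et al. (2025) under lower bounds on the nonzero singular values. It also resembles extrapolation from many weak experiments (Bibaut et al., 2024). The scale $(dM)^{1/4}$ that governs our problem is the familiar spectral threshold for rectangular matrices (Benaych-Georges and Nadakuditi, 2012).

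We borrow four tools:

- imaginary noise for removing measurement error bias (Novick and Stefanski, 2002);
- polynomial approximation of functionals (Cai and Low, 2011; Kong and Valiant, 2018);
- Chebyshev filters for inverse problems (Engl et al., 1996);
- moment fitting with few atoms (Wu and Yang, 2020).

The new steps are a bound for resolvent moments that is uniform over all signals (Lemma 6) and a lower bound built on a hidden path (Lemma 8).

## 3 Preliminaries and problem setup

### 3.1 Environments and interventions

We observe $n$ i.i.d. copies of $Z^{(m)}=(X^{(m)},Y^{(m)})\in\mathbb R^{d+1}$ for each $m=1,\dots,M$. We also observe the covariates of $\tilde n$ i.i.d. copies of the target $\tilde Z=(\tilde X,\tilde Y)$. All samples are independent. Put $N=nM$ and $D=\min(d,M)$.

The letters $c,C$ denote positive universal constants that may change from line to line. Norms are Euclidean or operator norms. The symbol $\top$ means transposition *without* complex conjugation.

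**Assumption 1.** The environments satisfy
$$Z^{(m)}=\mathbf TZ^{(m)}+a^{(m)}+\varepsilon^{(m)},\qquad \tilde Z=\mathbf T\tilde Z+\tilde a+\tilde\varepsilon,\qquad \mathbf T=\begin{bmatrix}\mathbf B&b\\ \omega^\top&0\end{bmatrix}.$$
The matrix $I-\mathbf T$ is invertible and the interventions $a^{(m)},\tilde a$ are fixed vectors. The noise vectors have a common law with mean zero and positive definite covariance.

Let $\mu_m,\tilde\mu$ be the means of $Z^{(m)},\tilde Z$, and let $\bar\mu,\bar a$ be the averages over sources. Let $S$ be the common covariance of $Z$ and $e_Y$ the last coordinate vector. Write $\sigma^2=S_{YY}$ and $h=Se_Y/\sigma^2$. The model is *anticausal* if $\omega=0$ and $\varepsilon_X,\varepsilon_Y$ are uncorrelated.

We study three settings. Each comes with a subspace $\mathcal L$ that is determined by the source distributions.

- **(I) Anticausal, no intervention on $Y$.** Here $a_Y^{(m)}=\tilde a_Y=0$ and $\tilde a_X$ is arbitrary. Set $\mathcal L=\mathbb R^d\times\{0\}$.
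- **(II) Anticausal, arbitrary interventions on $Y$.** Here $\tilde a_X-\bar a_X\in\operatorname{span}\{a_X^{(m)}-\bar a_X\}$. Set $\mathcal L=\operatorname{span}\{\mu_m-\bar\mu\}+\mathbb Rh$.
- **(III) Arbitrary graph and noise correlations.** Here $\tilde a-\bar a\in\operatorname{span}\{a^{(m)}-\bar a\}$. Set $\mathcal L=\operatorname{span}\{\mu_m-\bar\mu\}$.

Settings (I) and (II) are those of the two main theorems of Chen and Bühlmann (2021, Sections 4.1 and 4.2). In (II) and (III), the *intervention dimension* is the dimension of the stated span of interventions.

### 3.2 The oracle and earlier DA methods

The target risk is $\tilde R(f)=\mathbb E(\tilde Y-f(\tilde X))^2$. The oracle affine predictor, OLSTar, has slope $\beta_*=S_{XX}^{-1}S_{XY}$ and risk $R_*=\operatorname{Var}(Y-\beta_*^\top X)$. Write $\mathcal E(f)=\tilde R(f)-R_*$ and $\|\beta\|_S^2=\beta^\top S_{XX}\beta$. For affine $f$ with slope $\beta$,
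$$\operatorname{Var}(Y-\beta^\top X)=R_*+\|\beta-\beta_*\|_S^2,\qquad \mathcal E(f)=\|\beta-\beta_*\|_S^2+\big(f(\tilde\mu_X)-\tilde\mu_Y\big)^2.\tag{1}$$

To state the earlier results, let $\Sigma=\operatorname{Cov}(\varepsilon_X)$ and $\delta=a_X^{(m)}-\tilde a_X\ne0$. Put
$$q=b^\top\Sigma^{-1}b,\qquad q_m=q-\frac{(b^\top\Sigma^{-1}\delta)^2}{\delta^\top\Sigma^{-1}\delta}.$$
Chen and Bühlmann show that $R_*=\sigma^2/(1+\sigma^2q)$ and that, in settings (I) and (II) respectively,
$$\tilde R(f^{(m)}_{\rm DIP})=\frac{\sigma^2}{1+\sigma^2q_m},\qquad \tilde R(f^{(m)}_{\rm CIRM})=\frac{\sigma^2}{1+\sigma^2q_m}+\frac{(a_Y^{(m)}-\tilde a_Y)^2}{(1+\sigma^2q_m)^2}.\tag{2}$$
Their variant CIRMI has risk $1/q_m$, which also exceeds $R_*$.

### 3.3 A motivating example

Let $Y=\varepsilon_Y+a_Y$, $X_1=Y+\varepsilon_1+a_1$ and $X_2=Y+\varepsilon_2$. The noises are independent, with variances $1$, $\epsilon$ and $1$ in this order. Take $(a_1,a_Y)=(0,0)$ and $(1,0)$ in two sources, and $(2,t)$ in the target.

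By (2), CIRM has risk $1/2+t^2/4$, while $R_*<\epsilon$. CIRM discards the accurate covariate $X_1$ because it is shifted. Yet the oracle slope can be learned in either source, and $\mathbb E\tilde X_2$ reveals $\mathbb E\tilde Y$. Invariance is therefore needed only for the intercept.

## 4 Domain adaptation with optimal guarantees

### 4.1 Population guarantees

If $e_Y\notin\mathcal L$, there is a vector $\theta\in\mathbb R^d$ with
$$z_Y=\theta^\top z_X\quad\text{for all }z\in\mathcal L.\tag{3}$$
Choose the one minimizing $\operatorname{Var}(Y-\theta^\top X)$, and call this minimum $R_{\rm inv}$.

- **IIT:** the population *invariant intercept transfer* estimator is
$$f_{\rm IIT}(x)=\bar\mu_Y+\theta^\top(\tilde\mu_X-\bar\mu_X)+\beta_*^\top(x-\tilde\mu_X).\tag{4}$$

**Theorem 1.** *Suppose Assumption 1 holds in one of the settings (I)–(III).*

1. *If $e_Y\notin\mathcal L$, then $\tilde R(f_{\rm IIT})=R_*$.*
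2. *If $e_Y\in\mathcal L$, then every predictor has unbounded excess risk over the models of that setting with the same source laws and the same target covariate law.*

*The condition $e_Y\notin\mathcal L$ always holds in (I). It is equivalent to $b\notin\operatorname{span}\{a_X^{(m)}-\bar a_X\}$ in (II), and to $(-b,1)\notin\operatorname{span}\{a^{(m)}-\bar a\}$ in (III).*

Appendix A contains the proof. When the condition fails in (II), the CIP slope is zero and CIRM is undefined. Thus IIT removes the whole excess risk in (2) wherever those formulas apply.

In (III), the condition holds if $Y$, or any one child of $Y$, receives the same intervention in all sources. IIT needs to know neither that variable nor the graph.

### 4.2 Finite-sample guarantees

From now on the noise is Gaussian, the setting is (II) or (III), and $e_Y\notin\mathcal L$. By Appendix A we can write
$$\tilde\mu-\bar\mu=\sum_{m=1}^M\alpha_m(\mu_m-\bar\mu)+\Delta h,\tag{5}$$
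with $\Delta=0$ in (III). We measure how far the target extrapolates by
$$W_*^2=\min\Big\{\|\alpha\|^2+\frac{1+\Delta^2/\sigma^2}{M}\Big\},$$
where the minimum is over such representations. For example, $W_*^2\le2$ if $\tilde a$ is a convex combination of the source interventions.

**IIT-finite** is computed in three steps.

*Step 1: separate means from noise.* An orthogonal transformation of each source sample yields its mean $\bar Z_m$ and $n-1$ independent $\mathcal N(0,S)$ vectors, which are independent of the mean. Divide the pooled vectors as follows.

- Use $\lfloor N/4\rfloor$ of them to form the second moment matrix $\hat S$. Set $\hat\beta=\hat S_{XX}^{-1}\hat S_{XY}$ and $\Gamma=\hat S_{XX}^{-1/2}$.
- Use another $\lfloor N/4\rfloor$ as the rows of a matrix $\mathbf Z$, with label column $\mathbf Z_Y$.
- Call $M+1$ further vectors $\zeta_0,\dots,\zeta_M$.

There are enough vectors when $n\ge6$.

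*Step 2: add imaginary noise.* Let $\hat\mu_m=\bar Z_m+\mathrm i\zeta_m/\sqrt n$, with average $\hat\mu$. Let $\hat\nu$ be the target sample mean plus $\mathrm i\zeta_{0,X}/\sqrt{\tilde n}$. Set $z_m=\sqrt n(\hat\mu_m-\hat\mu)$.

In setting (II), append $z_{M+1}=\mathbf Z^\top(o_1+\mathrm io_2)$. Here $o_1=\mathbf Z_Y/\|\mathbf Z_Y\|$, and $o_2\perp o_1$ is a real unit vector depending only on $\mathbf Z_Y$.

Let $r\in\{M,M+1\}$ be the number of vectors $z_m$. Define $A\in\mathbb C^{r\times d}$, $\mathbf y\in\mathbb C^r$ and $\mathbf x\in\mathbb C^d$ by
$$A_{m\cdot}=(\Gamma z_{m,X})^\top,\qquad \mathbf y_m=z_{m,Y}-\hat\beta^\top z_{m,X},\qquad \mathbf x=\Gamma(\hat\nu-\hat\mu_X).$$

*Step 3: combine ridge iterates.* Let $\lambda=C_0\sqrt{rd}$ for a large universal constant $C_0$, and put
$$F_j=\lambda^{j-1}\mathbf x^\top(A^\top A+\lambda I)^{-j}A^\top\mathbf y.\tag{6}$$
Let $k=\lceil(\log D)/8\rceil$. With $U_\ell$ the Chebyshev polynomial of the second kind, define the degree $k$ polynomial $\varrho_k$ and the coefficients $c_j$ by
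$$\varrho_k(t)=\frac{\sqrt t\,U_{2k-1}(\sqrt t)}{2k},\qquad \frac{1-\varrho_k(t)}{1-t}=\sum_{j=1}^kc_jt^{j-1}.$$
Writing $\bar Z$ for the pooled source mean, the estimator is
$$\hat f(x)=\bar Z_Y+\hat\beta^\top(x-\bar Z_X)+\hat\psi,\qquad \hat\psi=\operatorname{Re}\sum_{j=1}^kc_jF_j.\tag{7}$$

**Theorem 2.** *Suppose Assumption 1 holds with Gaussian noise in setting (II) or (III), and $e_Y\notin\mathcal L$. Let $d,M\ge3$, $n\ge6$ and $N\ge Cd$. With probability at least $0.9$,*
$$\mathcal E(\hat f)\le C\left[\frac{R_*d}{N}+R_{\rm inv}\Big(\frac{W_*^2}{n}+\frac1{\tilde n}\Big)\frac{\sqrt{dM}}{\log^2D}\right].$$

Appendix B contains the proof. Any other fixed confidence level changes only the constants. The estimator does not use $R_*$, $R_{\rm inv}$, $W_*$ or the intervention dimension. The bound involves no singular value of the interventions, and each source may have fewer than $d$ samples.

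The imaginary noise makes the law of the total noise invariant under multiplication by $e^{\mathrm i\phi}$. Since $F_j$ is holomorphic in the noise on a high-probability event, it is unbiased on that event. Ridge regression alone, which is the case $k=1$, then gives the factor $\sqrt{dM}$. The Chebyshev combination divides the regularization bias by $k$.

### 4.3 Minimax optimality

Fix setting (II) or (III). Let $\mathcal P$ be the class of Gaussian models in that setting with $e_Y\notin\mathcal L$, intervention dimension at most $p$, and
$$R_*\le R_0,\qquad R_{\rm inv}\le R_1,\qquad W_*\le W.$$
The minimax excess risk $\mathfrak M$ is the infimum of all $\rho$ for which some estimator satisfies $\mathbb P(\mathcal E(\hat f)>\rho)\le0.1$ throughout $\mathcal P$. Estimators may be randomized and may return nonlinear predictors.

**Theorem 3.** *Let $d,M\ge3$, $n\ge6$, $N\ge Cd$ and $p\ge2$. Suppose $R_1\ge3R_0$, $W^2\ge2/M$ and $\tilde n\ge n/W^2$. Define*
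$$\Psi(\gamma)=\frac{R_0d}{N}+\frac{R_1W^2\sqrt{dM}}{n}\cdot\frac{D^{-\gamma/p}}{\min(p,\log D)^2}.$$
*Then, in both settings,*
$$c\,\Psi(3)\le\mathfrak M\le C\,\Psi(1/16).$$
*The lower bound holds even when the target covariate law is known.*

Appendix C contains the proof. Since $D^{-3/p}\ge e^{-3}$ for $p\ge\log D$, Theorems 2 and 3 give the exact rate.

**Corollary 4.** *Under the conditions of Theorem 3, if $p\ge\log D$, and in particular if the intervention dimension is unrestricted, then*
$$\mathfrak M\asymp\frac{R_0d}{nM}+\frac{R_1W^2\sqrt{dM}}{n\log^2\min(d,M)}$$
*with universal constants. IIT-finite attains this rate.*

Consider $d=M\to\infty$ with $R_0,R_1,W$ fixed. The oracle slope is learned as soon as $n\to\infty$. The oracle risk is approached uniformly if and only if $n\gg d/\log^2d$. A single intercept is thus much harder to learn than all $d$ slope coefficients.

The second term of the lower bound is proved with the graph and the covariance known. Supplying them would not reduce this term.

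## 5 Discussion

Under mean shifts, the gap between DIP or CIRM and the oracle is avoidable. What remains is a sampling error, whose minimax order is given by Corollary 4.

Several points are not settled here. For $p\ll\log D$, Theorem 3 determines the order $1/p$ of the exponent of $D$, but not its constant. For $\tilde n<n/W^2$, Theorem 2 still holds, but we do not claim that it is sharp. The finite-sample theory uses Gaussian noise, whereas Theorem 1 needs only second moments. Finally, our constants are not optimized, and we make no claim about the practical size of the logarithmic gain.

## Appendix A. Proof of Theorem 1

Each environment has mean $(I-\mathbf T)^{-1}a$, and the law of the centered vector is the same in all of them.

In an anticausal model, $h=((I-\mathbf B)^{-1}b,1)$, so $(I-\mathbf T)h=e_Y$. Hence $(I-\mathbf T)\mathcal L$ equals
$$\mathbb R^d\times\{0\},\qquad \operatorname{span}\{a_X^{(m)}-\bar a_X\}\times\mathbb R,\qquad \operatorname{span}\{a^{(m)}-\bar a\}$$
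in (I), (II) and (III) respectively. In each setting, the admissible target means are therefore exactly $\bar\mu+\mathcal L$, which gives (5). Since $(I-\mathbf T)e_Y=(-b,1)$, the stated equivalences also follow.

If $e_Y\notin\mathcal L$, apply (3) to $\tilde\mu-\bar\mu$. This gives $f_{\rm IIT}(\tilde\mu_X)=\tilde\mu_Y$, so $\mathcal E(f_{\rm IIT})=0$ by (1).

If $e_Y\in\mathcal L$, then $\tilde\mu+te_Y$ is admissible for every $t$. Changing $t$ affects neither the observed laws nor $R_*$. The risk of $f$ is infinite if $f(\tilde X)$ is not integrable. Otherwise it is at least $(\tilde\mu_Y+t-\mathbb Ef(\tilde X))^2$, which is unbounded in $t$. ∎

## Appendix B. Proofs related to Theorem 2

### B.1 Gaussian tools

We use two standard facts.

- The Gaussian Poincaré inequality (Boucheron et al., 2013): $\operatorname{Var}\Phi(g)\le\|\operatorname{Cov}(g)\|\,\mathbb E\|\nabla\Phi(g)\|^2$ for Gaussian $g$ and locally Lipschitz $\Phi$.
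- The singular values of a standard Gaussian $r\times\ell$ matrix, $\ell\le r$, lie in $[\sqrt r-\sqrt\ell-t,\sqrt r+\sqrt\ell+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Lemma 5.** *Let $E,E'$ be i.i.d. centered Gaussian $r\times d$ matrices with $\operatorname{Cov}(\operatorname{vec}E)\preceq6I$, and let $G=E+\mathrm iE'$. For $q\ge1$,*
$$(\mathbb E\|G\|^q)^{1/q}\le C\sqrt{r+d+q},\qquad (\mathbb E\|G^\top G\|^q)^{1/q}\le C\big(\sqrt{r(d+q)}+d+q\big).$$

*Proof.* The first bound follows from Gaussian tails and $1/4$-nets of the two unit spheres.

For the second, fix a real unit vector $v$ and diagonalize $\operatorname{Cov}(Ev)$. Then $v^\top G^\top Gv$ has the law of $\sum_{l\le r}\nu_l(g_l+\mathrm ig_l')^2$, with $\nu_l\in[0,6]$ and independent standard normals $g_l,g_l'$. Each summand is centered and subexponential. By Bernstein's inequality, the modulus of the sum is at most $C(\sqrt{ru}+u)$ with probability at least $1-4e^{-u}$.

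The real and imaginary parts of $G^\top G$ are symmetric. Their norms are therefore at most twice the largest absolute value of their quadratic forms on a $1/4$-net with at most $9^d$ points. A union bound and integration of the tail finish the proof. ∎

### B.2 Resolvent moments

Consider the following *reduced model*. Let $\Xi\in\mathbb R^{r\times d}$ be arbitrary, and let $\vartheta,w$ be real vectors with $\|\vartheta\|\le K_1$ and $\|w\|\le K_2$. We observe
$$A=\Xi+G,\qquad \mathbf y=\Xi\vartheta+K_1g_y,\qquad \mathbf x=\Xi^\top w+K_2g_x.$$
The real and imaginary parts of $\mathbf g=(G,g_y,g_x)$ are i.i.d. centered Gaussian vectors. Each of the three blocks of the real part has covariance at most $2I$, so the joint covariance is at most $6I$.

The goal is to estimate $\psi=w^\top\Xi\vartheta$. Let $F_j^\circ$ denote the value of (6) at $\mathbf g=0$.

**Lemma 6.** *If $C_0$ is large enough, then with probability at least $0.97$,*
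$$|F_j-F_j^\circ|\le C\,3^jK_1K_2\sqrt{\lambda/\min(r,d)}\qquad\text{for all }j\ge1.\tag{8}$$

*Proof.* By scaling, take $K_1=K_2=1$. Since $(A^\top A+\lambda I)^{-j}A^\top=A^\top(AA^\top+\lambda I)^{-j}$, the problem is unchanged when we transpose $A$ and exchange $\mathbf x$ with $\mathbf y$. So assume $r\ge d$, and put $\kappa=(r/d)^{1/4}$. Then $\kappa\asymp\sqrt{\lambda/d}\asymp\sqrt{r/\lambda}$.

**A good set.** Let $P$ be the projection onto the column space of $\Xi$, which has rank at most $d$. With $\bar G=[G,g_y]$, define
$$\mathsf N(\mathbf g)=\max\Big\{\frac{\|\bar G\|}{\sqrt r},\ \frac{\|P\bar G\|}{\sqrt d},\ \frac{\|\bar G^\top\bar G\|}{\sqrt{rd}},\ \frac{\|g_x\|}{\sqrt d}\Big\}.$$
Lemma 5 gives $\mathbb E\mathsf N\le C$, so $\mathbb P(\mathsf N>L)\le0.01$ for a universal $L$. The deterministic bounds below hold on $\{\mathsf N\le2L\}$.

Let $\Lambda=(\Xi^\top\Xi+\lambda I)^{1/2}$, so that $\|\Xi\Lambda^{-1}\|\le1$ and $\|\Lambda^{-1}\|\le\lambda^{-1/2}$. We have
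$$A^\top A+\lambda I=\Lambda^2+\Xi^\top PG+(PG)^\top\Xi+G^\top G.$$
After multiplication by $\Lambda^{-1}$ on both sides, the last three terms have total norm at most $4L/\sqrt{C_0}+2L/C_0$. Fix $C_0$ so that this is at most $1/2$. Then $\Omega_j=\lambda^{j-1}(A^\top A+\lambda I)^{-j}$ exists, and
$$\|\Lambda\Omega_j\Lambda\|\le2^j,\qquad \|A\Lambda^{-1}\|\le C\kappa,\qquad \|\Lambda^{-1}\mathbf x\|\le C.\tag{9}$$

**Size of $F_j$.** Put $\eta=\mathbf y-A\vartheta=\bar G\binom{-\vartheta}{1}$. Then $\|\eta\|\le C\sqrt r$. Since $A^\top\eta=\Xi^\top P\eta+G^\top\eta$, we also have $\|\Lambda^{-1}A^\top\eta\|\le C\sqrt\lambda$.

Define $\xi_j=\Omega_j\mathbf x$ and $\vartheta_j=\Omega_jA^\top\mathbf y$. Then $\vartheta_1-\vartheta=\Omega_1(A^\top\eta-\lambda\vartheta)$, and $\vartheta_j=\lambda\Omega_{j-1}\vartheta_1$ for $j\ge2$. By (9),
$$\|\Lambda\xi_j\|\le C2^j,\qquad \|\Lambda(\vartheta_1-\vartheta)\|\le C\sqrt\lambda,\qquad \|\Lambda\vartheta_j\|\le C2^j\sqrt\lambda\quad(j\ge2).\tag{10}$$
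In particular $\|\vartheta_j\|\le C2^j$ for all $j\ge1$.

Now $F_j=\mathbf x^\top\vartheta_j$ and $F_1-\psi=g_x^\top\vartheta+\mathbf x^\top(\vartheta_1-\vartheta)$. Applying (9) and (10) both at $\mathbf g$ and at $0$ gives
$$|F_j-F_j^\circ|\le C2^j\sqrt\lambda.\tag{11}$$

**Gradient of $F_j$.** The gradients in $\mathbf x$ and $\mathbf y$ are $\vartheta_j$ and $A\xi_j$. Put $\pi_1=A\vartheta_1-\mathbf y=A(\vartheta_1-\vartheta)-\eta$, and $\pi_l=A\vartheta_l$ for $l\ge2$. Differentiating the resolvent shows that the derivative of $F_j$ in a direction $\dot A$ is
$$-\sum_{l=1}^j\Big[\pi_{j+1-l}^\top\dot A\,\xi_l+(A\xi_l)^\top\dot A\,\vartheta_{j+1-l}\Big].$$
By (9) and (10), $\|\pi_l\|\le C2^l\kappa\sqrt\lambda$, $\|\xi_l\|\le C2^l/\sqrt\lambda$ and $\|A\xi_l\|\le C2^l\kappa$. Hence the full gradient in $\mathbf g$ satisfies
$$\|\nabla F_j\|\le Cj2^j\kappa.\tag{12}$$

**Mean and variance.** Let $\chi=\min\{1,(2-\mathsf N/L)_+\}$ and $\Phi_j=\chi\,(F_j-F_j^\circ)$, extended by zero where $\chi=0$. On $\{\mathsf N<2L\}$, each of the four terms of $\mathsf N$ has local Lipschitz constant at most $C/\sqrt d$. For the third term this uses $\|\bar G\|\le2L\sqrt r$. Together with (11) and (12), this shows that $\Phi_j$ is Lipschitz with constant $Cj2^j\kappa$.

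For complex $|z|\le1$ we have $\mathsf N(z\mathbf g)\le\mathsf N(\mathbf g)$, with equality when $|z|=1$. If $\chi(\mathbf g)>0$, the map $z\mapsto F_j(z\mathbf g)$ is therefore a rational function with no pole in the closed unit disc. Its average over the unit circle is $F_j^\circ$. Both $\chi$ and the law of $\mathbf g$ are invariant under multiplication by $e^{\mathrm i\phi}$, so $\mathbb E\Phi_j=0$.

The Poincaré inequality now gives $\mathbb E|\Phi_j|^2\le Cj^24^j\kappa^2$. Since $\sum_jj^2(4/9)^j<\infty$, Chebyshev's inequality yields $|\Phi_j|\le C3^j\kappa$ for all $j$, with probability at least $0.99$. Finally, $\chi=1$ on $\{\mathsf N\le L\}$. ∎

### B.3 From moments to the intercept

**Lemma 7.** *Let $3\le D\le\min(r,d)$ and suppose (8) holds.*

1. *The estimator $\hat\psi$ of (7) satisfies $|\hat\psi-\psi|\le CK_1K_2\sqrt\lambda/\log D$.*
2. *If $\operatorname{rank}\Xi\le p+1$ and $2\le p\le(\log D)/61$, then an estimator $\check\psi$ depending on $p,K_1,K_2$ satisfies $|\check\psi-\psi|\le CK_1K_2\sqrt\lambda\,D^{-1/(32p)}/p$.*

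*Proof.* Take $K_1=K_2=1$, and let $\Xi=\sum_is_iu_iv_i^\top$ be a singular value decomposition. Put $\gamma_i=(w^\top u_i)(v_i^\top\vartheta)$ and $t_i=\lambda/(s_i^2+\lambda)$. Then
$$\sum_i|\gamma_i|\le1,\qquad \psi=\sum_i\gamma_is_i,\qquad F_j^\circ=\sum_i\gamma_is_i(1-t_i)t_i^{j-1}.\tag{13}$$

Let $\varrho$ be a polynomial of degree $\ell$ with $\varrho(1)=1$, and let $|\varrho|_1$ be the sum of the absolute values of its coefficients. Write $(1-\varrho(t))/(1-t)=\sum_{j\le\ell}c_jt^{j-1}$. Each $c_j$ is a tail sum of the coefficients of $\varrho$, so
$$\psi-\sum_jc_jF_j^\circ=\sum_i\gamma_is_i\varrho(t_i),\qquad \sum_j3^j|c_j|\le2\cdot3^\ell|\varrho|_1.\tag{14}$$

*Part 1.* The Chebyshev recurrence gives $|\varrho_k|_1\le9^k$. The identity $U_{2k-1}(\cos\phi)=\sin(2k\phi)/\sin\phi$ gives $\varrho_k(1)=1$ and
$$\sqrt{1-t}\,|\varrho_k(t)|\le\frac{\sqrt t}{2k}\qquad(0\le t\le1).\tag{15}$$
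Since $s_i^2=\lambda(1-t_i)/t_i$, equations (8), (14) and (15) imply
$$|\hat\psi-\psi|\le\sqrt\lambda\Big(\frac1{2k}+\frac{C\,27^k}{\sqrt D}\Big).$$
Our choice of $k$ gives $27^k\le27D^{0.42}$, which proves the claim.

*Part 2.* Consider lists $(\gamma_i',s_i')_{i\le p+1}$ of rational numbers with $s_i'>0$ and $\sum_i|\gamma_i'|\le1$. In a fixed enumeration, choose the first list whose moments (13) match $\operatorname{Re}F_j$, for all $j\le4p$, within twice the tolerance in (8). Such a list exists by density when (8) holds. Output $\check\psi=\sum_i\gamma_i's_i'$, or zero if no list fits.

Let $\mathcal T$ be the set of values $t_i$ from the true and the fitted list, so $|\mathcal T|\le2p+2\le3p$. Put $\epsilon=22D^{-1/(16p)}$, which is at most $1/2$, and define
$$\varrho(t)=\varrho_p\Big(1-\frac{1-t}\epsilon\Big)\prod_{t'\in\mathcal T:\ 1-t'>\epsilon}\Big(1-\frac{1-t}{1-t'}\Big).$$
This polynomial has degree at most $4p$, with $\varrho(1)=1$ and $|\varrho|_1\le9^p(2/\epsilon)^{4p}$.

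It vanishes at each $t_i\in\mathcal T$ with $1-t_i>\epsilon$. At the other points of $\mathcal T$, the product lies in $[0,1]$ and $s_i^2\le2\lambda(1-t_i)$. There (15) gives $s_i|\varrho(t_i)|\le\sqrt{\lambda\epsilon}/p$.

Apply (14) to both lists and subtract. We obtain
$$|\check\psi-\psi|\le C\sqrt\lambda\Big(\frac{\sqrt\epsilon}{p}+\frac{(11/\epsilon)^{4p}}{\sqrt D}\Big).$$
The last fraction equals $16^{-p}D^{-1/4}$, which proves the claim. ∎

### B.4 Proof of Theorem 2

For $N\ge Cd$, the following hold together with probability at least $0.97$:
$$\tfrac12S_{XX}\preceq\hat S_{XX}\preceq2S_{XX},\qquad \|\hat\beta-\beta_*\|_S^2\le\frac{CR_*d}N\le R_*,\qquad \|\mathbf Z_Y\|^2\ge\frac{\sigma^2N}{10}.\tag{16}$$
The first and third follow from the singular value bound. The second follows from Markov's inequality, because given the design, $\hat\beta-\beta_*$ is $\mathcal N(0,R_*\hat S_{XX}^{-1}/\lfloor N/4\rfloor)$.

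Condition on values of $\hat S$ and $\mathbf Z_Y$ satisfying (16). We check that $(A,\mathbf y,\mathbf x)$ follows the reduced model with
$$K_1^2=4R_{\rm inv},\qquad K_2^2=10W_*^2/n+1/\tilde n.$$

**Noise.** Conditionally, the rows of $\mathbf Z-\mathbf Z_Yh^\top$ are i.i.d. $\mathcal N(0,S-\sigma^2hh^\top)$. Hence $z_m$ has mean $z_m^\circ=\sqrt n(\mu_m-\bar\mu)$ for $m\le M$, and $z_{M+1}$ has mean $z_{M+1}^\circ=\|\mathbf Z_Y\|h$. All these means lie in $\mathcal L$.

The real and imaginary parts of the joint noise in $(z_1,\dots,z_r,\mathbf x)$ are i.i.d. Gaussian. The real noise in $(z_1,\dots,z_r)$ has covariance at most $I_r\otimes S$. By (1) and (16), the real noises in $A$, $\mathbf y$ and $\mathbf x$ have covariances at most $2I$, $2R_*I$ and $2(1/\tilde n+1/N)I$. These are within the required bounds.

**Signal.** Let $\Xi$ have rows $(\Gamma z_{m,X}^\circ)^\top$. With $(\alpha,\Delta)$ attaining $W_*$, put
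$$\vartheta=\Gamma^{-1}(\theta-\hat\beta),\qquad w=\big(\alpha/\sqrt n,\ \Delta/\|\mathbf Z_Y\|\big),$$
omitting the last entry of $w$ in (III). By (3), the mean of $\mathbf y$ is $\Xi\vartheta$. By (5), the mean of $\mathbf x$ is $\Xi^\top w$. Also $\|w\|\le K_2$, and
$$\|\vartheta\|^2\le4\|\theta-\beta_*\|_S^2+4\|\hat\beta-\beta_*\|_S^2\le4R_{\rm inv}.$$

**Conclusion.** By (3),
$$\psi=(\theta-\hat\beta)^\top(\tilde\mu_X-\bar\mu_X)=(\tilde\mu_Y-\hat\beta^\top\tilde\mu_X)-(\bar\mu_Y-\hat\beta^\top\bar\mu_X).$$
Therefore
$$\hat f(\tilde\mu_X)-\tilde\mu_Y=(\hat\psi-\psi)+\big[(\bar Z_Y-\bar\mu_Y)-\hat\beta^\top(\bar Z_X-\bar\mu_X)\big].$$
The bracket is a centered Gaussian with variance at most $2R_*/N$. So with probability at least $0.9$, both (8) and
$$\mathcal E(\hat f)\le CR_*d/N+2(\hat\psi-\psi)^2\tag{17}$$
hold. Part 1 of Lemma 7 and $\lambda\le C\sqrt{dM}$ complete the proof. ∎

## Appendix C. Proofs related to Theorem 3

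### C.1 A hidden path

We build $\Xi$ as a path of random vectors that joins $\Xi^\top w$ to $\Xi\vartheta$. Flipping the middle edge changes the sign of $\psi$, but barely changes the law of the data.

**Lemma 8.** *Let $D_0=\min(r,d)\ge2$, $1\le k\le\lceil(\log D_0)/2\rceil$ and $K_1,K_2>0$. There are two priors on $(\Xi,\vartheta,w)$ with the following properties.*

1. *Under each prior, $\operatorname{rank}\Xi\le2k$. The bounds $\|\vartheta\|\le K_1$ and $\|w\|\le K_2$ hold together with probability at least $0.98$.*
2. *The value of $w^\top\Xi\vartheta$ is $\psi_0$ under one prior and $-\psi_0$ under the other, where*
$$\psi_0^2\ge cK_1^2K_2^2\sqrt{rd}\;D_0^{-1/k}/k^2.$$
3. *With $E$ an independent standard Gaussian matrix, the two laws of $(\Xi+E,\Xi\vartheta,\Xi^\top w)$ are within $0.06$ in total variation.*

*Proof.* By transposition, assume $r\ge d$. Note that $2k\le\min(d,\log d+2)$.

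**Construction.** Let $U$ and $V$ have independent columns $u_1,\dots,u_{2k}\sim\mathcal N(0,I_r/r)$ and $v_1,\dots,v_{2k}\sim\mathcal N(0,I_d/d)$. Fix $s>0$. For $|t|\le s$, let $J_t$ be the upper bidiagonal $2k\times2k$ matrix whose diagonal and superdiagonal entries equal $s$, except that $(J_t)_{k,k+1}=t$. Put $\Xi=UJ_tV^\top$.

There is a universal $c_0>0$ such that the smallest singular values of $U$ and $V$ both exceed $c_0$ with probability at least $0.98$. For a matrix with many rows this follows from the singular value bound. For the finitely many remaining sizes, it follows from almost sure full rank.

The two priors correspond to $t=\pm s$, with
$$\vartheta=\frac{c_0K_1s}{\sqrt{2k}}V(V^\top V)^{-1}J_t^{-1}e_{2k},\qquad w=\frac{c_0K_2s}{\sqrt{2k}}U(U^\top U)^{-1}J_t^{-\top}e_1.$$
For these $t$, every entry of $J_t^{-1}$ on or above the diagonal is $\pm1/s$, and $(J_t^{-1})_{1,2k}=-t/s^2$. This proves part 1 and gives
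$$w^\top\Xi\vartheta=-c_0^2K_1K_2\,t/(2k).\tag{18}$$
Moreover, $\Xi\vartheta$ and $\Xi^\top w$ are multiples of $u_{2k}$ and $v_1$, with the same constants under both priors. It therefore suffices to compare the laws of $(A,u_{2k},v_1)$, where now $A=\Xi+E$.

**Integration by parts.** Let $\varphi(A,u_{2k},v_1)$ be smooth and compactly supported, with $|\varphi|\le1$. Let $\partial=(\partial/\partial A_{ab})$ be the $r\times d$ matrix of commuting derivative operators. Write $v=v_{k+1}$. With expectations taken at parameter $t$, define
$$\mathsf a_\ell(i)=\mathbb E\big[u_i^\top\{\partial(\partial^\top\partial)^\ell\varphi\}v\big],\qquad \mathsf b_\ell(j)=\mathbb E\big[v_j^\top\{(\partial^\top\partial)^\ell\varphi\}v\big],\qquad \tau_\ell=\mathbb E\operatorname{tr}\{(\partial^\top\partial)^\ell\varphi\}.$$
Then $\frac{d}{dt}\mathbb E\varphi=\mathsf a_0(k)$.

For $i\ne2k$ and $j\ne1$, the function $\varphi$ depends on $u_i$ and $v_j$ only through $A$. Gaussian integration by parts in these vectors gives
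$$\mathsf a_\ell(i)=\frac1r\sum_j(J_t)_{ij}\,\mathsf b_{\ell+1}(j),\qquad \mathsf b_\ell(j)=\frac1d\Big(\mathbf 1_{\{j=k+1\}}\tau_\ell+\sum_i(J_t)_{ij}\,\mathsf a_\ell(i)\Big).$$
The trace term comes from differentiating the factor $v$.

Apply these identities alternately, starting from $\mathsf a_0(k)$. The terms $\mathsf a_\ell(i)$ that occur have $k-\ell\le i\le k+\ell$. The terms $\mathsf b_\ell(j)$ have $k-\ell+1\le j\le k+\ell$. For $\ell\le k-1$ we never meet $i=2k$ or $j=1$, so the expansion can be continued until it reaches $\mathsf b_k$. The absolute row and column sums of $J_t$ are at most $2s$. Hence
$$2s\,|\mathsf a_0(k)|\le\sum_{\ell=1}^{k-1}\Big(\frac{4s^2}{rd}\Big)^\ell|\tau_\ell|+d\Big(\frac{4s^2}{rd}\Big)^k\max_j|\mathsf b_k(j)|.\tag{19}$$

**Bounding the terms.** Let $G=E+\mathrm iE'$, with $E'$ an independent copy of $E$. For any polynomial $\Pi$ in the matrix entries,
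$$\mathbb E[\Pi(\partial)\varphi\mid U,V]=\mathbb E[\Pi(G)\,\varphi\mid U,V].$$
For monomials, this is integration by parts in $E$ combined with the Hermite identity $\mathrm{He}_q(x)=\mathbb E(x+\mathrm ig)^q$, where $g$ is standard normal. The general case follows by linearity.

Since $\mathbb E\|v_j\|\|v\|\le1$, it follows that
$$|\mathsf b_k(j)|\le\mathbb E\|G^\top G\|^k,\qquad |\tau_\ell|\le\mathbb E|\operatorname{tr}(G^\top G)^\ell|.$$
The trace has mean zero by phase invariance, so the Poincaré inequality gives
$$\mathbb E|\operatorname{tr}(G^\top G)^\ell|^2\le C\ell^2\,\mathbb E\big[\|G\|_F^2\|G^\top G\|^{2\ell-2}\big].$$
Apply Cauchy–Schwarz, the bound $\mathbb E\|G\|_F^4\le C(rd)^2$, and Lemma 5 with $q\le4k\le2d$. For a universal $C_1$ we obtain
$$|\tau_\ell|\le(C_1\sqrt{rd})^\ell,\qquad |\mathsf b_k(j)|\le(C_1\sqrt{rd})^k.$$

Choose $s$ so that $4C_1s^2/\sqrt{rd}=d^{-1/k}/20$. The right side of (19) is then at most $1/19+1/20<0.12$. Integrating over $t\in[-s,s]$ shows that the two expectations of $\varphi$ differ by less than $0.12$. Taking the supremum over $\varphi$ proves part 3. Part 2 follows from (18). ∎

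### C.2 Proof of Theorem 3

**Upper bound.** If $p>(\log D)/61$, then $D^{-1/(16p)}\ge e^{-4}$ and Theorem 2 suffices. Otherwise, note that the matrix $\Xi$ of Appendix B.4 has rank at most $\dim\mathcal L\le p+1$. Replace $\hat\psi$ in (7) by the estimator $\check\psi$ of Lemma 7, with $K_1^2=4R_1$ and $K_2^2=11W^2/n$. Inequality (17) holds with $\check\psi$ in place of $\hat\psi$ and gives the claim.

**Lower bound from the intercept.** In a Gaussian model the oracle $f_*$ is the regression function. Every predictor $f$ of finite risk therefore satisfies
$$\mathcal E(f)=\mathbb E\big(f(\tilde X)-f_*(\tilde X)\big)^2\ge\big(\mathbb Ef(\tilde X)-\mathbb E\tilde Y\big)^2.\tag{20}$$

Apply Lemma 8 to $(M-1)\times(d-1)$ matrices, with
$$K_1^2=R_1/3,\qquad K_2^2=W^2/2,\qquad k=\min\big\{\lfloor p/2\rfloor,\lceil\tfrac12\log(D-1)\rceil\big\}.$$
Then $k\le\min(p,\log D)$ and $(D-1)^{-1/k}\ge e^{-2}D^{-3/p}$. Thus $\psi_0^2/n$ is at least a constant times the second term of $\Psi(3)$.

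Given $(\Xi,\vartheta,w)$, consider the anticausal environments indexed by $\xi\in\mathbb R^{d-1}$:
$$Y=\vartheta^\top\xi+\varepsilon_Y,\qquad X_1=Y-\vartheta^\top\xi+\varepsilon_1,\qquad X_{2:d}=\xi+\varepsilon_{2:d}.$$
The noise coordinates are independent Gaussians. The variances of $\varepsilon_Y$ and $\varepsilon_1$ are $2R_0$, and the others are $1$.

Let $Q\in\mathbb R^{M\times(M-1)}$ have orthonormal columns orthogonal to the all-ones vector. The sources use the rows of $Q\Xi/\sqrt n$ as their values of $\xi$. The target uses $\xi=\Xi^\top w/\sqrt n$.

This model belongs to both (II) and (III), with $\alpha=Qw$, $\Delta=0$ and $R_*=R_0$. Its intervention dimension is at most $2k\le p$, and the vector $(1,\vartheta)$ satisfies (3). When the norm bounds of Lemma 8 hold,
$$R_{\rm inv}\le2R_0+\|\vartheta\|^2\le R_1,\qquad W_*^2\le\|w\|^2+1/M\le W^2,$$
so the model lies in $\mathcal P$.

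All the data can be simulated from $(\Xi+E,\Xi\vartheta,\Xi^\top w)$, for three reasons.

- The source samples of $(X_1,Y)$ are independent of those of $X_{2:d}$, and their law is determined by $\Xi\vartheta$.
- For the source samples of $X_{2:d}$, the matrix of sample means multiplied by $\sqrt nQ^\top$ is sufficient and has the law of $\Xi+E$.
- The whole target covariate law is determined by $\Xi^\top w$.

Under the two priors, $\mathbb E\tilde Y=\pm\psi_0/\sqrt n$. For any estimator $\hat f$, the sign of its mean under the target covariate law is a test between the priors. By part 3 of Lemma 8, this test errs with average probability at least $0.47$. By (20), each error forces $\mathcal E(\hat f)\ge\psi_0^2/n$. The priors put mass at most $0.02$ outside $\mathcal P$, so $\mathfrak M\ge\psi_0^2/n$.

**Lower bound from the slope.** Take all interventions to be zero, with $X\sim\mathcal N(0,I)$ and $Y=\beta^\top X+\mathcal N(0,R_0)$. Regressing $X$ on $Y$ represents this law as an anticausal SCM.

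Let $\beta$ range over the ball with center $2\sqrt{R_0}\,e_1$ and radius $\epsilon=\sqrt{R_0d/(4N)}$. Then $\|\beta\|^2\ge R_0$. The vector $(1+R_0/\|\beta\|^2)\beta$ satisfies (3), so $R_{\rm inv}\le2R_0$. Also $W_*^2=1/M$. All these models thus lie in $\mathcal P$, and they share one target covariate law.

The ball contains an $\epsilon/4$-separated set of at least $4^d$ points. The pairwise Kullback–Leibler divergences of the data are at most $2N\epsilon^2/R_0=d/2$. By Fano's inequality, any test among these points errs with average probability at least
$$1-\frac{d/2+\log2}{d\log4}>0.4.$$
By the equality in (20), a predictor with $\mathcal E(\hat f)<(\epsilon/8)^2$ identifies the true point. Hence $\mathfrak M\ge cR_0d/N$.

The larger of the two lower bounds is at least half their sum, which gives $\mathfrak M\ge c\Psi(3)$. ∎
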